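# Tossing Coins Under Monotonicity: A Proof by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the adaptive oracle inequality of Neykov [2019] for the monotone likelihood estimate based on one toss of each of $n$ coins. We give a short proof that relies on no outside results. It has two steps. First, the Bernoulli errors are conditional expectations of i.i.d. uniform variables, whatever the success probabilities are. Second, for i.i.d. noise of variance $\sigma^2$, the $k$th observation of a block adds at most $\sigma^2/k$ to the risk bound, as one sees by centering the block and deleting an end point. The proof covers misspecified models, and it lowers the constant in the inequality from $8\pi$ to $1/3$. No constant below $1/4$ is possible.

## 1 INTRODUCTION

Isotonic regression is known to adapt to piecewise constant signals [see, e.g., Zhang, 2002, Chatterjee et al., 2015, Bellec, 2018]. In the Gaussian sequence model, a monotone mean with $m$ distinct values is estimated at the rate $m\log(en/m)/n$. Neykov [2019] established the same behavior in the binary model

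$$O_i\sim Ber(p_i)\ \text{ independently},\quad i\in[n]=\{1,\dots,n\}. \tag{1.1}$$

His main result, Theorem 2.2 of that paper, is an oracle inequality with leading constant one, in which the vector $\mathbf p$ need not be monotone. The purpose of this paper is to prove that theorem more simply.

We first describe what the existing arguments require. Neykov's proof uses two propositions of Bellec [2018] on tangent cones to reduce the problem to projections of the noise onto the monotone cone. It then passes to Gaussian noise by symmetrization, the contraction principle and a Rademacher–Gaussian comparison. The logarithm itself is imported from Amelunxen et al. [2014], who show through intrinsic volumes and reflection groups that the monotone cone in $\mathbb R^k$ has statistical dimension $1+\frac12+\dots+\frac1k$.

Two other routes to this logarithm are known. One bounds each fitted value using the min–max formula and martingale maximal inequalities [Zhang, 2002, Chatterjee et al., 2015; see also Theorem 2.1 of Guntuboyina and Sen, 2018]. The other, which is the shortest we know, is due to Soloff et al. [2019]. They obtain the harmonic sum for arbitrary i.i.d. noise from the greatest convex minorant representation and Sparre Andersen's theorem on random walks. Their argument needs exchangeable errors, so an additional comparison step is required in (1.1), where the law of $O_i-p_i$ changes with $i$. More recent work treats related but different questions: $\ell_1$ risk under heteroscedasticity [Baraud, 2026], instance-specific rates in the well-specified Gaussian model [Shang, 2026], and the number of fitted values for binary data [Rossellini et al., 2026].

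Our proof uses none of these tools. In particular, it needs no formula for the isotonic fit, no maximal inequality and no theorem about random walks.

### 1.1 Summary of Results

The proof consists of two observations.

- Generate the tosses by thresholding i.i.d. variables $Z_i$, uniform on $[-1,1]$. Then $O_i-p_i=\mathbb E[Z_i\mid O_i]$. This replaces the errors by i.i.d. ones through an identity.
- A monotone vector with sum zero starts at or below zero and ends at or above zero. Its negative part therefore ignores the last observation, and its positive part ignores the first. This reduces a block of length $k$ to a block of length $k-1$, and the harmonic sum follows by induction.

Both observations have precedents. The first is the usual quantile coupling, used in the standard way for a comparison in convex order. The second is modeled on the classical inductive proof, usually credited to Dyson, of the formula $\mathbb E\max(0,S_1,\dots,S_k)=\sum_{j\le k}\mathbb E\max(S_j,0)/j$ for a random walk [Kac, 1954]. That proof deletes the first or the last step according to the sign of $S_k$. The bound we obtain for i.i.d. noise (Lemma 2.4) is due to Soloff et al. [2019], and only its proof is offered as new. The deterministic inequality (2.7) is standard, and also opens the argument of Bellec [2018].

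### 1.2 Notation

Let $\mathcal S_k^\uparrow=\{\mathbf t\in\mathbb R^k:t_1\le\dots\le t_k\}$, and let $m(\mathbf u)$ be the number of distinct entries of $\mathbf u$. We write $\mathbf z_N$ for the restriction of $\mathbf z$ to an index set $N$, and $\mathbf z_{a:b}=(z_a,\dots,z_b)$. The all-ones vector is $\mathbf 1$, and $\wedge,\vee$ are the coordinatewise minimum and maximum. For vectors of equal length put

$$Q(\mathbf z,\mathbf t)=\sum_i(2z_it_i-t_i^2)=\|\mathbf z\|_2^2-\|\mathbf z-\mathbf t\|_2^2 .$$

### 1.3 Organization

Section 2 states the results, and Section 2.1 contains the whole proof of the main theorem. Section 3 is a brief discussion. The supplement proves a non-adaptive companion bound, on which the main theorem does not depend.

## 2 THE ADAPTIVE RATE BY INDUCTION

Let $\mathbf p\in[0,1]^n$ be arbitrary and let $\mathbf O$ follow (1.1). The estimate $\widehat{\mathbf p}$ is a maximizer of the likelihood

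$$L(\mathbf v)=\prod_{i\in[n]}v_i^{O_i}(1-v_i)^{1-O_i}\quad\text{over }\mathbf v\in\mathcal S_n^\uparrow\cap[0,1]^n, \tag{2.1}$$

where $0^0=1$. It is classical that $\widehat{\mathbf p}$ is the isotonic regression of $\mathbf O$ [Ayer et al., 1955]. We need only the corresponding first order condition, which we also prove below.

**Lemma 2.1** (First Order Condition)**.** For every $\mathbf u\in\mathcal S_n^\uparrow$,

$$\langle\mathbf O-\widehat{\mathbf p},\,\mathbf u-\widehat{\mathbf p}\rangle\le0. \tag{2.2}$$

In particular, $\widehat{\mathbf p}$ is the unique minimizer of $\|\mathbf O-\mathbf u\|_2^2$ over $\mathbf u\in\mathcal S_n^\uparrow$.

We can now state the main result.

**Theorem 2.2** (Adaptive Oracle Inequality)**.** For every $n\ge1$ and $\mathbf p\in[0,1]^n$,

$$\mathbb E\frac{\|\widehat{\mathbf p}-\mathbf p\|_2^2}{n}\le\inf_{\mathbf u\in\mathcal S_n^\uparrow}\left[\frac{\|\mathbf p-\mathbf u\|_2^2}{n}+\frac{m(\mathbf u)}{3n}\log\frac{en}{m(\mathbf u)}\right].$$

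This is Theorem 2.2 of Neykov [2019] with $1/3$ in place of $8\pi$. The constant cannot be smaller than $1/4$, since for $n=1$ and $p_1=u_1=1/2$ the left side equals $1/4$.

For completeness we also record the non-adaptive bound. It implies Theorem 2.3 of Neykov [2019] with the explicit constant $C=3$. Its proof is separate, uses standard concentration inequalities, and is given in the supplement.

**Theorem 2.3** (Non-Adaptive Oracle Inequality)**.** For every $\mathbf p\in[0,1]^n$, $\mathbf u\in\mathcal S_n^\uparrow$ and $x>0$, with probability at least $1-e^{-x}$,

$$\frac{\|\widehat{\mathbf p}-\mathbf p\|_2^2}{n}\le\frac{\|\mathbf p-\mathbf u\|_2^2}{n}+\frac{3}{n^{2/3}}+\frac{4x}{n}.$$

### 2.1 Proof of Theorem 2.2

For $\mathbf z\in\mathbb R^k$ define

$$F(\mathbf z)=\max_{\mathbf t\in\mathcal S_k^\uparrow}Q(\mathbf z,\mathbf t)=\|\mathbf z\|_2^2-\operatorname{dist}(\mathbf z,\mathcal S_k^\uparrow)^2. \tag{2.3}$$

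The logarithm comes from the following lemma.

**Lemma 2.4** (Harmonic Sum)**.** If $Z_1,Z_2,\dots$ are i.i.d. with mean $0$ and variance $\sigma^2$, then

$$\delta_k:=\mathbb EF(\mathbf Z_{1:k})\le\sigma^2\Big(1+\frac12+\dots+\frac1k\Big)\le\sigma^2\log(ek).$$

*Proof.* Let $F_+$ and $F_-$ denote the maximum in (2.3) restricted to $\mathbf t\ge0$ and to $\mathbf t\le0$, respectively. All three functions lie between $0$ and $\|\mathbf z\|_2^2$. If $\mathbf a\ge0$ and $\mathbf b\le0$ are nondecreasing, then so is $\mathbf a+\mathbf b$, and $Q(\mathbf z,\mathbf a+\mathbf b)-Q(\mathbf z,\mathbf a)-Q(\mathbf z,\mathbf b)=-2\langle\mathbf a,\mathbf b\rangle\ge0$. Hence

$$F_-+F_+\le F. \tag{2.4}$$

Since $\delta_1=\sigma^2$, it suffices to show that $\delta_k-\delta_{k-1}\le\sigma^2/k$ for $k\ge2$. Let $\mathbf W=\mathbf Z_{1:k}-\overline Z\mathbf 1$, where $\overline Z$ is the average of $Z_1,\dots,Z_k$. Let $\mathbf t$ attain $F(\mathbf W)$, and let $\bar t$ be its average. The entries of $\mathbf W$ sum to zero, so $Q(\mathbf W,\mathbf t-\bar t\mathbf 1)=Q(\mathbf W,\mathbf t)+k\bar t^{\,2}$. This forces $\bar t=0$, and therefore $t_1\le0\le t_k$. Thus the last entry of $\mathbf t\wedge0$ and the first entry of $\mathbf t\vee0$ vanish, and

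$$F(\mathbf W)=Q(\mathbf W,\mathbf t\wedge0)+Q(\mathbf W,\mathbf t\vee0)\le F_-(\mathbf W_{1:k-1})+F_+(\mathbf W_{2:k}).$$

The vector $\mathbf W$ is exchangeable, so $\mathbf W_{2:k}$ has the same law as $\mathbf W_{1:k-1}$. Taking expectations and using (2.4), we get

$$\mathbb EF(\mathbf W_{1:k})\le\mathbb EF(\mathbf W_{1:k-1}). \tag{2.5}$$

It remains to undo the centering. Adding a multiple of $\mathbf 1$ to $\mathbf z$ does not change the distance in (2.3), and $\mathbb EZ_i^2-\mathbb EW_i^2=\sigma^2/k$ for each $i\le k$. Therefore

$$\delta_j=\mathbb EF(\mathbf W_{1:j})+\frac{j\sigma^2}{k}\quad\text{for }j\in\{k-1,k\}. \tag{2.6}$$

Together, (2.5) and (2.6) give $\delta_k-\delta_{k-1}\le\sigma^2/k$. □

*Proof of Theorem 2.2.* Fix $\mathbf u\in\mathcal S_n^\uparrow$ and put $\mathbf t=\widehat{\mathbf p}-\mathbf u$. By (2.2),

$$\|\widehat{\mathbf p}-\mathbf p\|_2^2-\|\mathbf u-\mathbf p\|_2^2=Q(\widehat{\mathbf p}-\mathbf p,\mathbf t)\le Q(\mathbf O-\mathbf p,\mathbf t). \tag{2.7}$$

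We may assume that $O_i=\mathbb 1(Z_i>1-2p_i)$, where the $Z_i$ are i.i.d. uniform on $[-1,1]$. They have mean $0$ and variance $1/3$. The intervals $(1-2p_i,1]$ and $[-1,1-2p_i]$ have midpoints $1-p_i$ and $-p_i$, so by independence

$$\mathbb E[\mathbf Z\mid\mathbf O]=\mathbf O-\mathbf p. \tag{2.8}$$

Since $\mathbf t$ is a function of $\mathbf O$ and $Q$ is affine in its first argument, $\mathbb EQ(\mathbf O-\mathbf p,\mathbf t)=\mathbb EQ(\mathbf Z,\mathbf t)$.

Let $N_1,\dots,N_m$ be the $m=m(\mathbf u)$ intervals on which $\mathbf u$ is constant. On each of them $\mathbf t$ is nondecreasing. Lemma 2.4 and the concavity of the logarithm give

$$\mathbb EQ(\mathbf Z,\mathbf t)\le\sum_{l\in[m]}\mathbb EF(\mathbf Z_{N_l})\le\frac13\sum_{l\in[m]}\log(e|N_l|)\le\frac m3\log\frac{en}{m}.$$

Take expectations in (2.7), divide by $n$, and take the infimum over $\mathbf u$. □

If $\widehat{\mathbf p}$ is defined by least squares, (2.2) is the usual optimality condition for a projection. For the likelihood definition (2.1), it follows by perturbing the log-odds.

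*Proof of Lemma 2.1.* Put $\mathbf d=\mathbf u-\widehat{\mathbf p}$, and for $s\ge0$ let

$$v_i(s)=\frac{\widehat p_ie^{sd_i}}{1-\widehat p_i+\widehat p_ie^{sd_i}}\in[0,1].$$

If $\widehat p_i=\widehat p_{i+1}$, then $d_i\le d_{i+1}$ and so $v_i(s)\le v_{i+1}(s)$. If $\widehat p_i<\widehat p_{i+1}$, the same holds for small $s$ by continuity. Hence $\mathbf v(s)$ is feasible for small $s$. As $L(\widehat{\mathbf p})\ge2^{-n}>0$, we obtain

$$0\ge\log\frac{L(\mathbf v(s))}{L(\widehat{\mathbf p})}=\sum_{i\in[n]}\big[sd_iO_i-\log(1-\widehat p_i+\widehat p_ie^{sd_i})\big].$$

Dividing by $s$ and letting $s\downarrow0$ gives (2.2). Expanding the square then gives $\|\mathbf O-\mathbf u\|_2^2\ge\|\mathbf O-\widehat{\mathbf p}\|_2^2+\|\widehat{\mathbf p}-\mathbf u\|_2^2$, which proves the last claim. □

**Remark 2.5** (Binomials)**.** Suppose that each coin is tossed $r$ times and isotonic regression is applied to the success frequencies. Generate every toss from its own uniform variable, and let $Z_i$ be the average of the $r$ uniforms of coin $i$. The $Z_i$ are i.i.d. with variance $1/(3r)$, so the same proof gives Theorem 2.2 with $1/(3r)$ in place of $1/3$. This sharpens Proposition 2.6 of Neykov [2019].

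## 3 DISCUSSION

We derived the adaptive oracle inequality for monotone coin tossing from one coupling and one induction. The two steps can be used separately. The coupling (2.8) makes no use of monotonicity, so it is available for other convex constraints on $\mathbf p$. The induction makes no use of the Bernoulli law. Combined with (2.7), it proves the oracle inequality for isotonic least squares with constant $\sigma^2$ under any i.i.d. centered noise of variance $\sigma^2$. This recovers the bounds in expectation of Bellec [2018] and Soloff et al. [2019].

The best constant in Theorem 2.2 lies between $1/4$ and $1/3$. We have not determined its value.

## References

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *The Annals of Mathematical Statistics*, 26(4):641–647, 1955.

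Y. Baraud. Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. *arXiv:2611.17082*, 2026.

P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *The Annals of Statistics*, 46(2):745–780, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

S. Chatterjee, A. Guntuboyina, and B. Sen. On risk bounds in isotonic and other shape restricted regression problems. *The Annals of Statistics*, 43(4):1774–1800, 2015.

A. Guntuboyina and B. Sen. Nonparametric shape-restricted regression. *Statistical Science*, 33(4):568–594, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21:501–509, 1954.

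A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures & Algorithms*, 29(2):121–138, 2006.

M. Neykov. Tossing coins under monotonicity. In *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*, PMLR 89, 2019.

R. Rossellini, R. F. Barber, Z. Ren, and J. A. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. *arXiv:2607.27301*, 2026.

Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. *arXiv:2611.11959*, 2026.

J. A. Soloff, A. Guntuboyina, and J. Pitman. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics*, 13(2):3243–3253, 2019.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

C.-H. Zhang. Risk bounds in isotonic regression. *The Annals of Statistics*, 30(2):528–555, 2002.

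## SUPPLEMENT: PROOF OF THEOREM 2.3

This proof, unlike that of Theorem 2.2, quotes three general inequalities.

1. [Hoeffding, 1963] If $X\in[0,1]$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/8}$ for all real $s$.
2. [Ville, 1939] A nonnegative supermartingale started at $1$ ever reaches the level $c>0$ with probability at most $1/c$.
3. [Maurer, 2006; Theorem 6.19 of Boucheron et al., 2013] Let $G\ge0$ be a function of $n$ independent bits, and let $G_i$ be its minimum over the $i$th bit with the others fixed. If $\sum_i(G-G_i)^2\le aG$ everywhere, then $\log\mathbb Ee^{s(G-\mathbb EG)}\le as^2\,\mathbb EG/(2-as)$ for $0\le s<2/a$.

Clipping $\mathbf u$ to $[0,1]$ does not increase $\|\mathbf p-\mathbf u\|_2$, so we may assume that $\mathbf u\in K:=\mathcal S_n^\uparrow\cap[0,1]^n$. Put $\boldsymbol\xi=\mathbf O-\mathbf p$ and

$$G=\max_{\mathbf v\in K}Q(\boldsymbol\xi,\mathbf v-\mathbf u)\ge0.$$

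By (2.7), it suffices to show that $\mathbb P(G>3n^{1/3}+4x)\le e^{-x}$. Let $\mathbf v$ attain the maximum, and put $\mathbf t=\mathbf v-\mathbf u$.

**The mean.** We pass to level sets, a familiar device in monotone estimation. Let $d_i(\lambda)=\mathbb 1(v_i>\lambda)-\mathbb 1(u_i>\lambda)$, so that $t_i=\int_0^1d_i(\lambda)\,d\lambda$ and $|t_i|=\int_0^1|d_i(\lambda)|\,d\lambda$. With $h=n^{-1/3}$, the inequality $t_i^2\ge2h|t_i|-h^2$ gives

$$G\le nh^2+2\int_0^1\sum_{i\in[n]}\big(\xi_id_i(\lambda)-h|d_i(\lambda)|\big)\,d\lambda .$$

Fix $\lambda$, and let $j=|\{i:u_i\le\lambda\}|$, which is not random. The vector $\mathbf d(\lambda)$ is either the indicator of an interval ending at $j$ or minus the indicator of an interval starting at $j+1$, where the interval may be empty. Hence the integrand is at most

$$\max_{0\le l\le j}\sum_{i=l+1}^{j}(\xi_i-h)+\max_{j\le l\le n}\sum_{i=j+1}^{l}(-\xi_i-h).$$

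By inequality 1, $\mathbb Ee^{8h(\pm\xi_i-h)}\le1$. Apply inequality 2 to the products of these factors, taken outward from $j$. Each maximum then exceeds $y\ge0$ with probability at most $e^{-8hy}$, and so has mean at most $1/(8h)$. Thus

$$\mathbb EG\le nh^2+\frac1{2h}=\frac32n^{1/3}.$$

**The deviation.** Since $\mathbf u+s\mathbf t\in K$ for $s\in[0,1]$, the function $s\mapsto Q(\boldsymbol\xi,s\mathbf t)$ has a nonnegative derivative at $s=1$. This says that $\langle\boldsymbol\xi,\mathbf t\rangle\ge\|\mathbf t\|_2^2$, whence $G\ge\|\mathbf t\|_2^2$. Changing the $i$th toss while keeping $\mathbf v$ fixed shows that $0\le G-G_i\le2|t_i|$. Therefore $\sum_i(G-G_i)^2\le4G$.

Inequality 3 with $a=4$ and $s=1/4$ gives $\mathbb Ee^{(G-2\mathbb EG)/4}\le1$. By Markov's inequality, $G\le2\mathbb EG+4x\le3n^{1/3}+4x$ with probability at least $1-e^{-x}$. □
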